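# When Interior-Point Sensitivity Bounds Are Asymptotically Exact in Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yıldırım and Todd determined how far the right-hand side and cost of a linear program (LP) can move before one interior-point step fails to restore feasibility. For a unique, nondegenerate solution, they proved that these bounds tend to the symmetrized simplex bounds. We strengthen their theorem in two ways for semidefinite programs (SDP) with strictly feasible primal and dual.

First, consider iterates in a wide neighborhood of the central path, with no nondegeneracy assumption. We give necessary and sufficient conditions for the NT bounds to converge to the symmetrized optimal partition bounds for all simultaneous perturbations. If the primal-dual solution is unique, the conditions are strict complementarity and $\|XS\|=o(\sqrt{X\bullet S})$. These two conditions are necessary for every Monteiro-Zhang direction.

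Second, suppose the solution is unique and strictly complementary. A corrected iteration with one factorization then asymptotically attains the whole unsymmetrized optimal partition range, uniformly over all strictly feasible points. In the relative interior of that range it reduces the duality gap superlinearly.

**Key words.** sensitivity analysis – interior-point methods – semidefinite programming – optimal partition – strict complementarity

## 1. Introduction

Our subject is the amount of sensitivity information contained in the last factorization of an interior-point method. Yıldırım and Todd [17] take one Newton step from a near-optimal pair and ask for which changes of the right-hand side and cost the result is feasible. Their Theorem 2 concerns an LP with a unique, nondegenerate solution. It shows that the resulting bounds converge to the symmetrized simplex bounds as the duality gap tends to zero, uniformly over strictly feasible points.

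For nondegenerate LP, Kim, Park and Park [8] obtained the unsymmetrized range with a related step, which may increase the gap. Under degeneracy the natural benchmark is the range given by the optimal partition [1, 7]. Yıldırım and Todd [18] proved convergence to its symmetrization for a special type of degeneracy, and a weaker relation in general.

For SDP, the optimal partition approach is due to Goldfarb and Scheinberg [6]. Sturm and Zhang [15] showed that, under strict complementarity, the derivatives of central solutions with respect to the right-hand side converge. The work closest to ours is that of Yıldırım [16]. Under weak nondegeneracy assumptions, he proved convergence to the symmetrized partition bounds on the central path and, for the NT direction, in a very narrow neighborhood of it. He can replace strict complementarity by a condition on how the central path converges, and he gives examples showing that his assumptions cannot simply be dropped.

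We go beyond these results as follows.

- In every wide neighborhood, and without nondegeneracy assumptions, we determine exactly when the NT bounds converge for all simultaneous perturbations (Theorem 1). Two of our three conditions are necessary for the whole Monteiro-Zhang family.
- For a unique, strictly complementary solution, we give a rate that requires centrality only in diagonal blocks of order at least two (Theorem 2). Its LP case is the convergence theorem of [17].
- For such a solution, a change in the target of the Newton step removes both the centrality condition and the symmetrization (Theorem 3). In wide neighborhoods, a simpler correction removes the symmetrization whenever the NT bounds converge, including in degenerate problems (Theorem 4).

Several of our tools are borrowed. The condition $\|XS\|=o(\sqrt{X\bullet S})$ was introduced by Potra and Sheng [14] to obtain superlinear convergence. Block scalings like (9) are used by Lu and Monteiro [9] to study weighted paths. Lemma 1 is akin to the necessity of strict complementarity for superlinear convergence in linear complementarity problems [12]. Our correctors follow the pattern of Mehrotra [10].

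Section 2 defines and compares the two kinds of bounds. Section 3 presents the corrected iterations and specializes the results to LP. Section 4 discusses their scope.

## 2. Semidefinite Programming

Let $\mathbb S$ be the space of symmetric $n\times n$ matrices with a fixed block-diagonal pattern. One block gives the usual SDP, and $n$ scalar blocks give LP. Consider
$$
\min\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\},\qquad 
\max\{b^Ty:\ \mathcal A^*y+S=C,\ S\succeq0\},
$$
where $C,X,S\in\mathbb S$ and $\mathcal A:\mathbb S\to\mathbb R^m$ is surjective. **Both problems are assumed strictly feasible throughout.**

We suppress $y$ and work with pairs $z=(X,S)$, ordered componentwise. Put $L=\ker\mathcal A$ and $\operatorname{sym}Y=(Y+Y^T)/2$. Unmarked matrix norms are Frobenius norms. For a feasible pair let $\mu=X\bullet S/n$. For a strictly feasible pair let
$$
\eta=\|XS\|/\sqrt\mu,\qquad\text{so that }\eta\ge\sqrt\mu .
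$$

Two feasible pairs satisfy $(X-X')\bullet(S-S')=0$, that is,
$$
X\bullet S'+X'\bullet S=n(\mu+\mu'). \tag{1}
$$
Taking $z'$ strictly feasible shows that the feasible pairs with $\mu\le1$ form a compact set.

### 2.1. Interior-Point Approach

The central path consists of the feasible pairs $z(\mu)$ with $X(\mu)S(\mu)=\mu I$. It is semialgebraic. We use the standard fact that, as $\mu\downarrow0$, a bounded semialgebraic function converges, and a positive one is asymptotic to $c\mu^\alpha$ for some $c>0$ and rational $\alpha$ [4, Chapter 3]. See [3] for its application to the central path.

For $0<\gamma\le1$, the wide neighborhood $\mathcal N(\gamma)$ is the set of strictly feasible pairs with $\lambda_{\min}(XS)\ge\gamma\mu$. For such pairs $S\succeq\gamma\mu X^{-1}$ and $X\succeq\gamma\mu S^{-1}$. Hence (1) gives
$$
z'\preceq (2n/\gamma)\,z\qquad\text{if } z\in\mathcal N(\gamma),\ z'\text{ is feasible, and }\mu'\le\mu. \tag{2}
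$$

A perturbation is a pair $\Delta=(\Delta b,\Delta C)$. Adding an element of $L^\perp$ to $\Delta C$ only shifts $y$, so we regard $\Delta C$ modulo $L^\perp$. We fix any norm on the space of perturbations. For $d=(\Delta X,\Delta S)$ write
$$
[d]=(\mathcal A\Delta X,\Delta S).
$$
For feasible $z$, the pair $z+d$ satisfies the perturbed equality constraints exactly when $[d]=\Delta$. Note that $[z]=(b,C)$, and that $[d]=0$ means $d\in L\times L^\perp$.

The step of [17] for the Monteiro-Zhang direction with matrix $M\succ0$ solves
$$
[d]=\Delta,\qquad \operatorname{sym}\big(M(\Delta X\,S+X\Delta S)\big)=0. \tag{3}
$$
The AHO, H..K..M and NT directions use $M=I$, $S$ and $W^{-1}$, respectively. Here $W\succ0$ is the scaling matrix of $z$, defined by $WSW=X$. For NT, (3) is equivalent to the uniquely solvable system [17, Section 3.4]
$$
[d]=\Delta,\qquad \Delta X+W\Delta S\,W=0. \tag{4}
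$$

Put $|Y|_X=\|X^{-1/2}YX^{-1/2}\|_2$ and $|d|_z=\max\{|\Delta X|_X,|\Delta S|_S\}$. Then $z\pm td\succeq0$ if and only if $|t|\le1/|d|_z$. This is the two-sided interior-point bound along $\Delta$. For the NT step we write
$$
\rho(z,\Delta)=|d|_z .
$$
By (4), $X\pm\Delta X=W(S\mp\Delta S)W$. Thus $|\Delta X|_X=|\Delta S|_S$ for NT, and its one-sided and two-sided bounds agree.

### 2.2. Optimal Partition Approach

Fix $z^*=(X^*,S^*)$ in the relative interior of the optimal set. After an orthogonal change of basis in each block, both matrices are diagonal. Let $B$ and $N$ be the disjoint sets of indices of their positive diagonal entries. *Strict complementarity* means that $B\cup N=\{1,\dots,n\}$.

Let $\mathbb S_B$, $\mathbb S_N$ and $\mathbb S_U$ consist of the elements of $\mathbb S$ supported on $B\times B$, on $N\times N$, and on $(B\times N)\cup(N\times B)$. The corresponding parts of a matrix $Y$ are $Y_B$, $Y_N$ and $Y_U$. Inverses, square roots and definiteness in $\mathbb S_B$ or $\mathbb S_N$ refer to the principal submatrix. Terms belonging to an empty index set are omitted. Constants in $O(\cdot)$ depend only on the data, $z^*$, the chosen norm, and $\gamma$ where it occurs.

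Let $F$ be the cone of positive semidefinite pairs in $\mathbb S_B\times\mathbb S_N$. The optimal pairs are the feasible pairs in $F$. The primal solution is unique exactly when $L\cap\mathbb S_B=\{0\}$, and the dual solution exactly when $L^\perp\cap\mathbb S_N=\{0\}$.

The *optimal partition range* and its linear span are
$$
\mathcal P=\{[z'-z^*]:z'\in F\},\qquad \mathcal T=\{[d]:d\in\mathbb S_B\times\mathbb S_N\}.
$$
Thus $\Delta\in\mathcal P$ means that the perturbed problems still have an optimal pair in $F$. The symmetrized partition bound along $\Delta$ is $1/\rho^*(\Delta)$, where
$$
\rho^*(\Delta)=\inf\{r>0:\ \pm\Delta/r\in\mathcal P\}.
$$
By forming the half-sum and half-difference of two elements of $F$, we see that $\pm\Delta/r\in\mathcal P$ if and only if
$$
-rz'\preceq d\preceq rz'\quad\text{for some optimal } z'\text{ and some } d\text{ with }[d]=\Delta. \tag{5}
$$
Such a $d$ necessarily lies in $\mathbb S_B\times\mathbb S_N$. Consequently $\rho^*$ is a norm on $\mathcal T$ and is $+\infty$ elsewhere. Taking $d=z'=z^*$ gives $\rho^*(b,C)\le1$.

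**Proposition 1.** *If $z_k$ is strictly feasible, $\mu_k\to0$ and $[d_k]=\Delta$, then $\liminf|d_k|_{z_k}\ge\rho^*(\Delta)$.*

*Proof.* Suppose $|d_k|_{z_k}\le r$ along a subsequence. Then $-rz_k\preceq d_k\preceq rz_k$, so $(z_k,d_k)$ is bounded there. Any limit point satisfies (5). □

We record two estimates. Under strict complementarity, (1) with $z'=z^*$ and positive semidefiniteness give, for feasible $z$ with $\mu\le1$,
$$
X_N,\ S_B=O(\mu),\qquad X_U,\ S_U=O(\sqrt\mu). \tag{6}
$$
If the optimal pair is also unique, the equality constraints determine $X_B-X^*$ linearly from $X_U+X_N$, and $S_N-S^*$ from $S_U+S_B$. In that case
$$
z-z^*=O(\sqrt\mu). \tag{7}
$$

### 2.3. Comparison of the Two Approaches

We call the bounds *asymptotically exact* along $\{z_k\}$ if, for every $\Delta$, the corresponding steps satisfy $|d_k|_{z_k}\to\rho^*(\Delta)$ in $[0,\infty]$.

Degeneracy enters through two projections. For strictly feasible $z$, let $W_1$ and $W_2$ be the scaling matrices of $(X_B,S_B)$ and $(X_N,S_N)$. For $D\in\mathbb S_B$ and $G\in\mathbb S_N$, define the linear maps
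$$
\begin{aligned}
\Phi_zD&=\arg\min\{\|W_1^{-1/2}YW_1^{-1/2}\|:\ Y\in D+(L\cap\mathbb S_B)\},\\
\Psi_zG&=\arg\min\{\|W_2^{1/2}YW_2^{1/2}\|:\ Y\in G+(L^\perp\cap\mathbb S_N)\}.
\end{aligned}
$$
The first is the identity if the primal solution is unique, and the second if the dual solution is. A linear map is *positive* if it preserves positive semidefiniteness.

**Theorem 1.** *Let $z_k\in\mathcal N(\gamma)$ with $\mu_k\to0$. The NT bounds are asymptotically exact along $\{z_k\}$ if and only if*

*(i) strict complementarity holds;*

*(ii) $\eta_k=\|X_kS_k\|/\sqrt{\mu_k}\to0$;*

*(iii) all limit points of $\{\Phi_{z_k}\}$ and $\{\Psi_{z_k}\}$ are positive maps.*

*Condition (iii) is automatic if the optimal pair is unique. Conditions (i) and (ii) are necessary for asymptotic exactness with any choice of Monteiro-Zhang directions. If (i) and (ii) hold and the primal (dual) solution is unique, then $\rho(z_k,\Delta)\to\rho^*(\Delta)$ for all perturbations of $b$ alone (of $C$ alone).*

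**Theorem 2.** *Suppose the optimal pair is unique and strictly complementary, and fix $\gamma\in(0,1]$. There is $\eta_0>0$ with the following property. Let $z$ be strictly feasible with $\eta\le\eta_0$, and suppose that $\lambda_{\min}(X^{(j)}S^{(j)})\ge\gamma\mu$ for each diagonal block $j$ of order at least two. Then*
$$
\rho(z,\Delta)=(1+O(\eta))\,\rho^*(\Delta)\qquad\text{for all }\Delta\in\mathcal T .
$$
*If $\mathbb S_U=\{0\}$, then $\eta=O(\sqrt\mu)$ for all strictly feasible pairs with $\mu\le1$, and the error $O(\eta)$ can be replaced by $O(\mu)$.*

The proofs rest on two lemmas. The first shows that a single perturbation, a rescaling of the data, already forces (i) and (ii).

**Lemma 1.** *Let $z_k\in\mathcal N(\gamma)$ with $\mu_k\to0$. Let $d_k$ solve (3) at $z_k$ for $\Delta=(b,C)$ and some $M_k\succ0$. If $\limsup|d_k|_{z_k}\le1$, then (i) and (ii) hold.*

*Proof.* It suffices to obtain the conclusion along some subsequence of each subsequence, so we pass to subsequences freely.

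Put $(P_k,Q_k)=(z_k-d_k)/2$. This pair lies in $L\times L^\perp$, so $P_k\bullet Q_k=0$. The inner product of the second equation in (3) with $M_k^{-1}$ gives $\Delta X_k\bullet S_k+X_k\bullet\Delta S_k=0$. Hence $P_k\bullet S_k+X_k\bullet Q_k=n\mu_k$. For every $t\ge0$, the pair
$$
z_k^t=z_k-(1-t)(P_k,Q_k)
$$
therefore satisfies the original equality constraints, and $X_k^t\bullet S_k^t=tn\mu_k$.

Transform primal matrices by $Y\mapsto W_k^{-1/2}YW_k^{-1/2}/\sqrt{\mu_k}$ and dual matrices by $Y\mapsto W_k^{1/2}YW_k^{1/2}/\sqrt{\mu_k}$, where $W_k$ is the scaling matrix of $z_k$. Then $X_k$ and $S_k$ have the same image, with eigenvalues in $[\sqrt\gamma,\sqrt n]$. By the hypothesis on $d_k$, we may assume that the images of $X_k,P_k,Q_k$ converge to matrices $V,p,q$ with
$$
0\preceq p\preceq V,\qquad 0\preceq q\preceq V,\qquad p\bullet q=0,\qquad (V-p)\bullet(V-q)=0 .
$$
Orthogonal positive semidefinite matrices have product zero. Thus $pq=qp=0$ and $V^2=pV+Vq$. Adding the transpose gives $2V^2=(p+q)V+V(p+q)$. Since $V\succ0$, it follows that $p+q=V$.

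For fixed $t>0$, the image of $z_k^t$ now tends to the positive definite pair $(q+tp,\ p+tq)$, whose product is $tV^2$. Hence
$$
z_k^t\in\mathcal N(\gamma/2)\qquad\text{for each fixed } t>0\text{ and all large } k. \tag{8}
$$
We will twice use the following observation. If $0<\alpha<1$, an affine function whose norm is at most a constant times $t^\alpha$ on $(0,\infty)$ vanishes identically.

Suppose that some index $i$ lies outside $B\cup N$, and put $\varphi(\mu)=X(\mu)_{ii}$. Both $\varphi(\mu)$ and $S(\mu)_{ii}$ tend to zero. Their product is $\mu X(\mu)_{ii}(X(\mu)^{-1})_{ii}\ge\mu$, so $\varphi(\mu)/\mu\to\infty$. Therefore $\varphi(\mu)\sim c\mu^\alpha$ with $0<\alpha<1$.

By (8), we can apply (2) in both directions to $z_k^t$ and $z(t\mu_k)$. For large $k$ this gives
$$
\frac{\gamma}{4n}\,\varphi(t\mu_k)\le (X_k^t)_{ii}\le2n\,\varphi(t\mu_k).
$$
The affine functions $t\mapsto(X_k^t)_{ii}/\varphi(\mu_k)$ are thus bounded at $t=1$ and $t=2$. A subsequence converges to an affine function lying between $\gamma t^\alpha/(4n)$ and $2nt^\alpha$ for all $t>0$. This contradicts the observation and proves (i).

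Now (6) applies to $z_k^t$. A subsequence of the affine functions $t\mapsto(X_k^t)_U/\sqrt{\mu_k}$ therefore converges to a function that is $O(\sqrt t)$ on $(0,\infty)$, and hence zero. At $t=1$ we obtain $(X_k)_U=o(\sqrt{\mu_k})$. The same argument applies to $(S_k)_U$. Finally, (6) gives $XS=O(\mu+\|X_U\|+\|S_U\|)$, which proves (ii). □

**Lemma 2.** *Assume strict complementarity, and let $z\in\mathcal N(\gamma)$ with $\mu\le1$. Then $\Phi_z,\Psi_z=O(1)$, and*
$$
\Phi_zX^*=X_B+O(\sqrt\mu),\qquad \Psi_zS^*=S_N+O(\sqrt\mu).
$$
*Moreover, for $(D,G)\in\mathbb S_B\times\mathbb S_N$,*
$$
\rho(z,[D,G])=\max\{|\Phi_zD|_{X_B},\ |\Psi_zG|_{S_N}\}+O\big(\eta(\|D\|+\|G\|)\big).
$$

*Proof. Step 1: scaling.* Let $E$ be diagonal, with entries $1$ on $B$ and $\sqrt\mu$ on $N$. Put
$$
\tilde X=E^{-1}XE^{-1}=X_B+\frac{X_U}{\sqrt\mu}+\frac{X_N}{\mu},\qquad
\tilde S=\frac{ESE}{\mu}=\frac{S_B}{\mu}+\frac{S_U}{\sqrt\mu}+S_N, \tag{9}
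$$
and scale primal and dual steps in the same way. This fixes $z^*$ and $(D,G)$ and preserves $|d|_z$. It also preserves the second equation of (4), with $W$ replaced by the scaling matrix $\tilde W=\sqrt\mu E^{-1}WE^{-1}$ of $(\tilde X,\tilde S)$.

By (6), $\tilde X$ and $\tilde S$ are bounded. Also $\lambda_{\min}(\tilde X\tilde S)\ge\gamma$. Hence both lie in a fixed set $\mathcal K=\{Y\in\mathbb S:cI\preceq Y\preceq c^{-1}I\}$ with $c>0$.

*Step 2: the scaled subspace.* The scaled versions of $L$ and $L^\perp$ are $\tilde L=E^{-1}LE^{-1}$ and $\tilde L^\perp$. Choose a basis of $L\cap\mathbb S_B$, extend it to a basis of $\{Y\in L:Y_N=0\}$, and then to a basis of $L$. Multiply the scaled elements of these three groups by $1$, $\sqrt\mu$ and $\mu$. We obtain a basis of $\tilde L$ with elements of the forms
$$
Y_B,\qquad Y_U+\sqrt\mu\,Y_B,\qquad Y_N+\sqrt\mu\,Y_U+\mu Y_B .
$$
The leading terms are linearly independent. Let $L_0$ be their span. The orthogonal projectors onto $\tilde L$ and $L_0$ then satisfy $\Pi=\Pi_0+O(\sqrt\mu)$.

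By construction, $\Pi_0$ leaves each of $\mathbb S_B,\mathbb S_U,\mathbb S_N$ invariant, and $L_0\cap\mathbb S_N=\{Y_N:Y\in L\}$. We also have
$$
L_0\cap\mathbb S_B=L\cap\mathbb S_B,\qquad L_0^\perp\cap\mathbb S_N=L^\perp\cap\mathbb S_N .
$$
Since $\tilde X-X^*\in\tilde L$ and $\tilde S-S^*\in\tilde L^\perp$,
$$
(I-\Pi_0)(\tilde X-X^*)=O(\sqrt\mu),\qquad \Pi_0(\tilde S-S^*)=O(\sqrt\mu). \tag{10}
$$
These estimates hold separately for the three parts.

*Step 3: the off-diagonal parts.* Let $u$ and $v$ be the $B\times N$ submatrices of $\Pi_0\tilde X_U$ and $(I-\Pi_0)\tilde S_U$. Then $u\bullet v=0$. By (10), they differ by $O(\sqrt\mu)$ from the corresponding submatrices of $\tilde X$ and $\tilde S$. The $B\times N$ submatrix of $XS/\sqrt\mu$ therefore gives
$$
X_Bv+uS_N=O(\eta).
$$
Multiply on the left by $X_B^{-1}$ and take the inner product with $u$. This yields $\|X_B^{-1/2}uS_N^{1/2}\|^2=O(\eta\|u\|)$. Hence $u=O(\eta)$, and then $v=O(\eta)$. Thus $\tilde X_U,\tilde S_U=O(\eta)$.

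*Step 4: splitting the Newton system.* In scaled form, (4) is the square system
$$
(I-\Pi)(\Delta\tilde X-D)+\Pi(\Delta\tilde S-G)=0,\qquad \Delta\tilde X+\tilde W\Delta\tilde S\,\tilde W=0. \tag{11}
$$
It is nonsingular for every orthogonal projector $\Pi$ and all $\tilde X,\tilde S\in\mathcal K$. Indeed, a solution of the homogeneous system satisfies
$$
0=\Delta\tilde X\bullet\Delta\tilde S=-\|\tilde W^{1/2}\Delta\tilde S\,\tilde W^{1/2}\|^2 .
$$
By compactness the inverse is uniformly bounded. The coefficients are Lipschitz functions of $(\Pi,\tilde X,\tilde S)$.

Replace $\Pi$ by $\Pi_0$ and delete $\tilde X_U,\tilde S_U$, which keeps both matrices in $\mathcal K$. By Steps 2 and 3, the solution and its relative norm change by $O(\eta(\|D\|+\|G\|))$. The new scaling matrix is $\tilde W_1+\tilde W_2$, where $\tilde W_1=\sqrt\mu\,W_1$ and $\tilde W_2=W_2/\sqrt\mu$.

The new system splits into three parts. The $U$-part is homogeneous and has solution zero. The $B$-part says that
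$$
\Delta\tilde X_B\in D+(L\cap\mathbb S_B),\qquad \tilde W_1^{-1}\Delta\tilde X_B\tilde W_1^{-1}\perp L\cap\mathbb S_B .
$$
These are the optimality conditions defining $\Phi_zD$. Likewise $\Delta\tilde S_N=\Psi_zG$. The primal and dual relative norms agree within each diagonal part. This proves the formula for $\rho$ and the boundedness of $\Phi_z$ and $\Psi_z$.

Finally, by (10), $X_B-X^*$ is within $O(\sqrt\mu)$ of the kernel of the projection $\Phi_z$, and $X_B=\tilde W_1\tilde S_B\tilde W_1$ is within $O(\sqrt\mu)$ of its range. Hence $\Phi_zX^*=X_B+O(\sqrt\mu)$. The argument for $\Psi_z$ is symmetric. □

*Proof of Theorem 1.* Since $\rho^*(b,C)\le1$, Lemma 1 shows that (i) and (ii) are necessary for any Monteiro-Zhang directions. Assume them from now on.

Proposition 1 settles the case $\Delta\notin\mathcal T$, so let $\Delta=[D,G]$ with $(D,G)\in\mathbb S_B\times\mathbb S_N$. Every subsequence has a further subsequence along which $z_k\to(\bar X,\bar S)$, $\Phi_{z_k}\to\Phi$ and $\Psi_{z_k}\to\Psi$. The limit pair is optimal. By (2), $\bar X$ is positive definite on $B$ and $\bar S$ on $N$. Along this subsequence, Lemma 2 and Proposition 1 give
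$$
\lim\rho(z_k,\Delta)=\max\{|\Phi D|_{\bar X},\ |\Psi G|_{\bar S}\}\ \ge\ \rho^*(\Delta). \tag{12}
$$
The map $\Phi$ vanishes on $L\cap\mathbb S_B$ and sends $X^*$ to $\bar X$. It therefore sends every primal optimal solution to $\bar X$. The analogous statements hold for $\Psi$.

If both maps are positive, applying them to (5) gives $-r\bar X\preceq\Phi D\preceq r\bar X$ and $-r\bar S\preceq\Psi G\preceq r\bar S$. So equality holds in (12). When $G=0$ this uses only the positivity of $\Phi$, and when $D=0$ only that of $\Psi$. This proves sufficiency and the last assertion of the theorem.

Conversely, suppose equality always holds in (12). Let $0\preceq Y\preceq\bar X$ and $D=\bar X-Y$. By (5), $\rho^*([D,0])\le1$. Hence $\bar X-\Phi Y=\Phi D\preceq\bar X$, so $\Phi Y\succeq0$. By homogeneity $\Phi$ is positive, and similarly so is $\Psi$. □

*Proof of Theorem 2.* Since $\mu\le\eta_0^2$, (7) shows that $X_B$ and $S_N$ are uniformly positive definite when $\eta_0$ is small. Steps 2 and 3 of Lemma 2 therefore remain valid. Step 1 remains valid in every block of order at least two.

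For a scalar block $i\in B$, write the second equation of (11) as
$$
\Delta\tilde s_i+\omega_i\Delta\tilde x_i=0,\qquad \omega_i=\tilde s_i/\tilde x_i=O(1).
$$
Its contribution to $\rho$ is $|\Delta\tilde x_i|/\tilde x_i$, and $\tilde x_i$ is bounded away from zero. For a scalar block in $N$, exchange the roles of $x$ and $s$.

In this form the split system of Step 4 is nonsingular even when some $\omega_i$ vanish. By uniqueness, its first equation fixes $\Delta\tilde X_B=D$ and $\Delta\tilde S_N=G$. Its second equation then determines $\Delta\tilde S_B$ and $\Delta\tilde X_N$. The $U$-part involves no scalar block.

Compactness again bounds the inverse, and the true system is an $O(\eta)$ perturbation of the split one. For small $\eta_0$, using (7), we obtain
$$
\rho(z,[D,G])=\max\{|D|_{X^*},|G|_{S^*}\}+O\big(\eta(\|D\|+\|G\|)\big).
$$
By (5) and uniqueness, the maximum equals $\rho^*([D,G])$. It is a norm in $(D,G)$, so the relative estimate follows.

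If $\mathbb S_U=\{0\}$, then $XS$, $z-z^*$ and $\Pi-\Pi_0$ are all $O(\mu)$, and there are no off-diagonal parts to delete. This gives the last assertion. □

### 2.4. The Central Path and the Choice of Direction

On the central path, all the steps (3) coincide. Indeed, there $\Delta X\,S+X\Delta S=(\Delta X+W\Delta S\,W)S$, and the map $Y\mapsto\operatorname{sym}(MYS)$ is injective. Theorem 1 then becomes an algebraic criterion.

**Corollary 1.** *Let $(\bar X,\bar S)=\lim_{\mu\downarrow0}z(\mu)$. The bounds are asymptotically exact along the central path if and only if strict complementarity holds and the subspaces*
$$
\bar X^{1/2}L^\perp\bar X^{1/2}\qquad\text{and}\qquad \bar S^{1/2}L\,\bar S^{1/2}
$$
*are both closed under squaring.*

*Proof.* Condition (ii) holds because $\eta=\sqrt{n\mu}$. Assume (i). Since $\tilde X\tilde S=I$ and $\tilde X_U,\tilde S_U\to0$, we have $\tilde W_1\to\bar X$ and $\tilde W_2\to\bar S^{-1}$.

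Under the congruence $Y\mapsto\bar X^{-1/2}Y\bar X^{-1/2}$, the limit $\Phi$ thus becomes the orthogonal projector onto the first subspace. That subspace contains the identity of $\mathbb S_B$, because $\Phi\bar X=\bar X$. The same holds for $\Psi$ and the second subspace.

Now use the following result of Permenter and Parrilo [13, Theorem 2.1 and Lemma 3.2], which they derive from arguments of Størmer. The orthogonal projector onto a subspace of symmetric matrices containing the identity is positive if and only if the subspace is closed under squaring. The block pattern does not matter here, since deleting the entries outside the diagonal blocks is itself a positive orthogonal projector. □

Off the path, the literal analogue of Theorem 2 of [17] fails as soon as $X^*$ and $S^*$ are both nonzero in the same block.

**Corollary 2.** *Suppose that strict complementarity fails or that $\mathbb S_U\ne\{0\}$. For every $\theta\in(0,1)$ there is a sequence of strictly feasible pairs with $\mu\to0$ and $\|S^{1/2}XS^{1/2}-\mu I\|\le\theta\mu$ along which no choice of Monteiro-Zhang directions gives asymptotically exact bounds.*

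*Proof.* If strict complementarity fails, use the central path. Otherwise, suppose first that some $Y\in L$ has $Y_N=0\ne Y_U$. Take
$$
X=X(\mu)+\epsilon\sqrt\mu\,Y,\qquad S=S(\mu).
$$
Since $Y\bullet S=Y\bullet S^*=0$, the gap is $n\mu$. In the scaling (9), $X(\mu)$ has changed by $\epsilon(Y_U+\sqrt\mu\,Y_B)$. By Step 1 of Lemma 2, the pair lies in the stated neighborhood for a small fixed $\epsilon>0$ and all $\mu\le1$. That neighborhood is contained in $\mathcal N(1-\theta)$. But $XS/\sqrt\mu\to\epsilon Y_U\bar S\ne0$, so (ii) fails.

If there is no such $Y$, then $Y_U$ is a linear function of $Y_N$ on $L$. Any nonzero $Z_U\in\mathbb S_U$ can then be completed to an element $Z_U+Z_N$ of $L^\perp$. The same construction now applies to the dual. □

Yıldırım and Todd ask how the bounds of different directions compare. Theorem 1 gives an asymptotic answer for a unique optimal pair in a wide neighborhood: if any Monteiro-Zhang directions give exact bounds along a sequence, then so does NT.

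The converse is false. Take two blocks of order two, let the constraints fix the first block of $X$ at $I$, and let $C=0\oplus I$. Put
$$
H=\begin{bmatrix}1&0\\0&4\end{bmatrix},\quad J=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad X=I\oplus tH,\quad S=tH\oplus I,\quad t\downarrow0 .
$$
These pairs lie in $\mathcal N(2/5)$ and satisfy (i)–(iii). For $\Delta=(0,\,0\oplus J)$ we have $\rho^*(\Delta)=1$. Both AHO and H..K..M give $\Delta X=0\oplus(-\tfrac52tJ)$, so $|\Delta X|_X=5/4$ for every $t$.

## 3. Corrected Iterations

The step of [17] loses part of the partition range in two ways: through symmetrization, and through off-diagonal parts of order $\sqrt\mu$. We now change the right-hand side of the Newton system to recover this loss. The coefficient matrix remains that of the current iterate, and no knowledge of $B$, $N$ or $z^*$ is used.

### 3.1. The AHO Direction

Define the symmetric bilinear map $\beta(z,z')=\operatorname{sym}(XS'+X'S)$. Let $\mathrm{AHO}_z(\Delta,R)$ be the solution $d$ of
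$$
[d]=\Delta,\qquad \beta(z,d)=R .
$$
Starting from $a_0=p_0=0$, compute for $j=0,1$
$$
\begin{aligned}
a_{j+1}&=\mathrm{AHO}_z\big(0,\ -\tfrac12\beta(z,z)-\tfrac12\beta(a_j,a_j)\big),\\
p_{j+1}&=\mathrm{AHO}_z\big(\Delta,\ -\beta(a_j,p_j)\big).
\end{aligned} \tag{13}
$$
With $\tau=\mu^{5/4}$, the new iterate is
$$
z^+=z+\mathrm{AHO}_z\big(\Delta,\ \tau I-\tfrac12\beta(z,z)-\tfrac12\beta(a_2,a_2)-\beta(a_2,p_2)\big). \tag{14}
$$

Here $a_1$ is the affine-scaling step and $p_1$ is the step of [17]. The cost is one factorization and five solves, two of which do not depend on $\Delta$. A standard corrector would also contain a term quadratic in $p_j$. Omitting it makes $z^+$ affine in $\Delta$, so the feasible perturbations along any line form an interval.

**Theorem 3.** *Suppose the optimal pair is unique and strictly complementary. There are constants $\mu_0,K>0$ such that (13)–(14) is well defined at every strictly feasible $z$ with $\mu\le\mu_0$, and the following hold with $\epsilon=K\mu^{1/4}(1+\|\Delta\|)$.*

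*(a) Let $\Delta=[z'-z^*]$ with $z'\in F$. If $\epsilon\le1$ and $z'\succeq\epsilon z^*$, then $z^+$ is strictly feasible for the perturbed problems and $X^+\bullet S^+\le\epsilon\mu$.*

*(b) For any $\Delta$, if $z^+$ is feasible for the perturbed problems, then $\operatorname{dist}(\Delta,\mathcal P)\le\epsilon$.*

The relative interior of $\mathcal P$ consists of the perturbations $[z'-z^*]$ with $z'\in F$ and $z'\succeq\delta z^*$ for some $\delta>0$. Each of them is thus accommodated once $\mu$ is small, with new gap $O(\mu^{5/4})$. Each perturbation outside the closure of $\mathcal P$ is eventually rejected. Both statements are uniform over strictly feasible points.

*Proof.* We first check that the system is nonsingular at $z^*$, a fact due to Alizadeh, Haeberly and Overton [2]. Let $\Lambda$ and $\Omega$ be the positive definite blocks of $X^*$ and $S^*$. Let $u$ and $v$ be the $B\times N$ submatrices of $\Delta X$ and $\Delta S$. The three blocks of $\beta(z^*,d)$ are
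$$
\operatorname{sym}(\Lambda\,\Delta S_B),\qquad \tfrac12(\Lambda v+u\Omega),\qquad \operatorname{sym}(\Delta X_N\,\Omega). \tag{15}
$$
Suppose these vanish and $[d]=0$. Then $\Delta S_B=0$ and $\Delta X_N=0$, and
$$
0=\Delta X\bullet\Delta S=2u\bullet v=-2\|\Lambda^{-1/2}u\,\Omega^{1/2}\|^2 .
$$
Thus $u=v=0$, and uniqueness gives $d=0$.

Put $h=z-z^*$. Then $[h]=0$, and $h=O(\sqrt\mu)$ by (7). For small $\mu$, the linear operator $\mathrm{AHO}_z$ therefore exists and equals $\mathrm{AHO}_{z^*}+O(\sqrt\mu)$. Define
$$
p^*=\mathrm{AHO}_{z^*}(\Delta,0),\qquad c^*=\mathrm{AHO}_{z^*}(0,I).
$$
By (15), the primal $N$-part and dual $B$-part of $p^*$ vanish. Those of $c^*$ are $\Omega^{-1}$ and $\Lambda^{-1}$.

For the analysis, extend (13) to $j=2$. Using $\beta(z-h,z-h)=0$ and $\beta(z-h,p^*)=0$, we find
$$
\begin{aligned}
\beta(z,\ a_{j+1}+h)&=\tfrac12\beta(h-a_j,\ a_j+h),\\
\beta(z,\ p_{j+1}-p^*)&=-\beta(a_j,\ p_j-p^*)-\beta(a_j+h,\ p^*).
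\end{aligned}
$$
Also $[a_{j+1}+h]=[p_{j+1}-p^*]=0$. Induction from $j=0$ gives, for $j\le3$,
$$
a_j+h=O(\|h\|^{j+1}),\qquad p_j-p^*=O(\|h\|^j\|\Delta\|).
$$
Put $e=\mu^{1/4}(1+\|\Delta\|)$. Since $z^+=z+a_3+p_3+\tau\,\mathrm{AHO}_z(0,I)$, we conclude that
$$
z^+=z^*+p^*+\tau c^*+O\big(\mu^{3/2}(1+\|\Delta\|)\big)=z^*+p^*+\tau c^*+O(\tau e). \tag{16}
$$

For (a), (15) shows that $p^*=z'-z^*$. In particular $z'=O(1+\|\Delta\|)$. Apply the scaling (9) to (16), with $\tau$ in place of $\mu$. This gives
$$
\tilde X^+=\begin{bmatrix}X'_B&0\\0&\Omega^{-1}\end{bmatrix}+O(e),\qquad
\tilde S^+=\begin{bmatrix}\Lambda^{-1}&0\\0&S'_N\end{bmatrix}+O(e).
$$
Under the hypotheses of (a), the smallest eigenvalues of the two displayed block matrices are at least a fixed positive multiple of $\epsilon=Ke$. For large $K$, both scaled iterates are therefore positive definite. Since $e\le1$ when $K\ge1$, we also have
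$$
X^+\bullet S^+=\tau\,\tilde X^+\bullet\tilde S^+=O\big(\tau(1+\|\Delta\|)\big)=O(e\mu).
$$
Increasing $K$ if necessary proves (a).

For (b), (16) gives $z^+=O(1+\|\Delta\|)$ and $X_N^+,S_B^+=O(\tau(1+\|\Delta\|))$. If $z^+\succeq0$, it follows that $X_U^+,S_U^+=O(\sqrt\tau(1+\|\Delta\|))$. So $z^+$ is within $O(e)$ of $(X_B^+,S_N^+)\in F$. As $\Delta=[z^+-z^*]$, this proves (b). □

### 3.2. The NT Direction

When the symmetrized bounds are already exact, three solves remove the symmetrization, and uniqueness is not needed. Let $\mathrm{NT}_z(\Delta,R)$ solve
$$
[d]=\Delta,\qquad \Delta X+W\Delta S\,W=R .
$$
Fix $\sigma\in(0,1)$. Writing $a_X$ and $p_X$ for primal components, put
$$
\begin{gathered}
a=\mathrm{NT}_z(0,-X),\qquad p=\mathrm{NT}_z(\Delta,0),\\
z^+=z+(1-\sigma)a+\mathrm{NT}_z\big(\Delta,\ p_X+2\operatorname{sym}(a_XX^{-1}p_X)\big).
\end{gathered} \tag{17}
$$
The affine-scaling step serves here to distinguish $B$ from $N$, as in the Tapia indicators for LP [5].

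**Theorem 4.** *Let $z_k\in\mathcal N(\gamma)$, with $\mu_k\to0$, satisfy (i) and (ii). Let $\Delta=[z'-z^*]$, where $\delta z^*\preceq z'\preceq\kappa z^*$ and $0<\delta\le\kappa$. Assume one of the following:*

- *condition (iii) holds;*
- *$S'=S^*$ and the primal solution is unique;*
- *$X'=X^*$ and the dual solution is unique.*

*Then the iterate (17) is strictly feasible for the perturbed problems for all large $k$, and*
$$
\limsup\frac{X_k^+\bullet S_k^+}{X_k\bullet S_k}\le\sigma\kappa .
$$

Every $\Delta$ in the relative interior of $\mathcal P$ has the stated form. Choosing $\sigma<1/\kappa$ ensures that the gap eventually decreases.

*Proof.* Write $z'-z^*=(D,G)$. The formulas (17) keep their form under the scaling (9). By the proof of Lemma 2, it suffices to consider subsequences along which $\Phi_{z_k}\to\Phi$, $\Psi_{z_k}\to\Psi$, and
$$
\tilde X_k\to\bar X+\hat X\succ0,\qquad \tilde S_k\to\hat S+\bar S\succ0 .
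$$
Here $(\bar X,\bar S)$ is optimal, and (10) gives $\hat X\in L_0\cap\mathbb S_N$ and $\hat S\in L_0^\perp\cap\mathbb S_B$. Also $\bar X\bullet\hat S+\hat X\bullet\bar S=n$.

Let $\bar W\in\mathbb S_B+\mathbb S_N$ be the scaling matrix of the scaled limit pair. The scaled steps converge to the solutions of the nonsingular limit systems. By substitution,
$$
\tilde a\to-(\hat X,\hat S),\qquad \tilde p_X\to\Phi D-\bar W(\Psi G)\bar W .
$$
The limit of $\tilde a_X\tilde X^{-1}$ is minus the identity on $N$ and zero on $B$. The last scaled right-hand side in (17) thus tends to $\Phi D+\bar W(\Psi G)\bar W$. The corresponding step tends to $(\Phi D,\Psi G)$. Since $\Phi X^*=\bar X$ and $\Psi S^*=\bar S$, we obtain
$$
\tilde X_k^+\to\Phi X'+\sigma\hat X,\qquad \tilde S_k^+\to\sigma\hat S+\Psi S' .
$$
Under each of the three assumptions,
$$
\delta(\bar X,\bar S)\preceq(\Phi X',\Psi S')\preceq\kappa(\bar X,\bar S).
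$$
The two limits are therefore positive definite, and their inner product is at most $\sigma\kappa n$. As $X_k^+\bullet S_k^+=\mu_k\,\tilde X_k^+\bullet\tilde S_k^+$, the result follows. □

### 3.3. Comparison with LP

Let all blocks be scalar. Strict complementarity then always holds, and $\mathbb S_U=\{0\}$. So (i) and (ii) are automatic, which explains why neither appears in the LP theory.

Suppose the solution is unique and nondegenerate, with basis matrix $A_B$. Then $\mathcal T$ contains all perturbations, and $\mathcal P$ is the simplex range
$$
A_B^{-1}\Delta b\ge-x_B^*,\qquad \Delta c_N-A_N^TA_B^{-T}\Delta c_B\ge-s_N^* .
$$
The centrality hypothesis of Theorem 2 is vacuous. At every strictly feasible point with small $\mu$, that theorem gives
$$
\rho(z,\Delta)=(1+O(\mu))\max\Big\{\|(X_B^*)^{-1}A_B^{-1}\Delta b\|_\infty,\ \|(S_N^*)^{-1}(\Delta c_N-A_N^TA_B^{-T}\Delta c_B)\|_\infty\Big\}.
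$$
This is the convergence statement of [17, Theorem 2], with its rate. Theorem 3 asymptotically attains the one-sided range itself, as in [8], and also guarantees that the gap does not increase.

## 4. Discussion

In wide neighborhoods, the convergence theorem of [17] extends to SDP with the NT direction precisely under conditions (i)–(iii). When (i) or (ii) fails, no other Monteiro-Zhang direction can restore it. For a unique, strictly complementary solution, changing the target of the AHO step restores the uniformity over all strictly feasible points and removes the symmetrization as well.

The results have several limits. The necessity of strict complementarity comes from a simultaneous perturbation of $b$ and $C$. We do not characterize exactness for perturbations of only one of them in its absence, where the sufficient conditions of [16] remain available. Our constants depend on the data, and the analysis assumes exact arithmetic.

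Finally, $\mathcal T$ is often a proper subspace in SDP, and the partition bound is zero in directions outside it. For those directions, the nonlinearity intervals of [11] provide a different benchmark, which we have not addressed.
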